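\documentclass[11pt]{article}
\usepackage{a4,amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\mov}{\mathrm{mov}}
\newcommand{\rand}{\mathrm{rand}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Optimal design for the heat equation in short time:\\ a Weyl law, the price of randomization, and moving sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For the Dirichlet heat equation in a smooth, bounded, connected domain $\Omega\subset\R^d$, we maximize the deterministic observability constant among sensors which fill a fraction $M\in(0,1)$ of $\Omega$. As the observation time $T$ tends to $0$, the supremum is $MT+\kappa|\partial\Omega||\Omega|^{-1}T^{3/2}+o(T^{3/2})$, where $\kappa>0$ depends only on $M$. The sensor which is optimal for randomized eigenfunction expansions is far from this value: for small $T$ its deterministic constant is at most $\exp(-cT^{-\theta})$ with $\theta=\theta(d)>0$, and on an interval the sharp exponent is $1/3$. If the sensor may move and deform freely, the deterministic problem has a unique optimal set for every $T$. For small $T$ this set beats all fixed sensors, and near $\partial\Omega$ its rescaled shape converges to a limit which depends only on $M$.
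\end{abstract}

\section{Introduction}\label{intro}

Where should a thermometer of given size be placed if the temperature of a body is to be recovered from a short record, whatever the initial state? Can one trust the placement computed from random initial states? This article determines how well the best thermometer performs in short time, and shows that in this regime the second answer is no.\\

The heat equation is observable from open sets \cite{lr} and from sets of positive measure \cite{ae,aewz}. Privat, Tr\'elat and Zuazua \cite{ptz} found the best observation set for randomized initial data. Gimperlein and Waters \cite{gw} argued that randomization discards important information. They proposed to approach the deterministic problem in short time through Gaussian heat packets, Kac's principle and a half-space model, although their uniqueness statement still concerns a randomized constant. Their proposal is our starting point. More recently, Mazari-Fouquer, Privat and Tr\'elat \cite{mpt} studied the deterministic problem as $T\to\infty$ and gave a partial result as $T\to0$. Short-time expansions for actuators of finite-dimensional systems appear in \cite{tz}, and moving sensors for conservative equations are designed in \cite{hkt}.\\

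To state the problem, let $\Omega\subset\R^d$, $d\geq1$, be bounded and connected with $C^\infty$ boundary, and let $M\in(0,1)$. For measurable $\omega\subset\Omega$, let $C_T(\omega)$ be the largest constant such that
\begin{equation}\label{obs}
C_T(\omega)\int_\Omega u(T,x)^2\,dx\leq\int_0^T\!\!\int_\omega u(t,x)^2\,dx\,dt
\end{equation}
for all solutions of $u_t=\Delta u$ with $u|_{\partial\Omega}=0$ and $u(0)\in L^2(\Omega)$. The deterministic design problem is to maximize $C_T$ over
\[
\mathcal{M}_M=\{\omega\subset\Omega\ \text{measurable}:\ |\omega|=M|\Omega|\}.
\]

Fix any real orthonormal basis of Dirichlet eigenfunctions, $-\Delta\Psi_j=\lambda_j\Psi_j$. The approach of \cite{ptz} multiplies the coefficients of $u(0)$ in this basis by independent random signs and averages \eqref{obs}. The cross terms disappear, which leaves
\[
C_T^{\rand}(\omega)=\inf_{j}\gamma_j\int_\omega\Psi_j^2\,dx\ \geq\ C_T(\omega),\qquad \gamma_j=\frac{e^{2\lambda_jT}-1}{2\lambda_j}.
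\]
By \cite{ptz}, this functional has a unique maximizer $\omega_T^{\rand}\in\mathcal{M}_M$. Sets are always identified up to null sets. The main theorem compares the two problems.

\begin{thm}\label{main}
Let $\Omega$ and $M$ be as above. There are $c,C,T_0>0$, depending only on $\Omega$ and $M$, such that the following holds.\\
a) There is a constant $\kappa^{\fix}>0$, depending only on $M$, such that
\[
\sup_{\omega\in\mathcal{M}_M}C_T(\omega)=MT+\kappa^{\fix}\,\frac{|\partial\Omega|}{|\Omega|}\,T^{3/2}+o(T^{3/2})\qquad\text{as }T\to0.
\]
b) For $T<T_0$,
\[
MT+cT^{4/3}\leq C_T^{\rand}(\omega_T^{\rand})\leq MT+CT^{4/3}.
\]
c) For $T<T_0$,
\[
C_T(\omega_T^{\rand})\leq\exp\big(-cT^{-\frac1{3(d+1)}}\big).
\]
If $d=1$, then $\exp(-CT^{-1/3})\leq C_T(\omega_T^{\rand})\leq\exp(-cT^{-1/3})$.
\end{thm}

The term $MT$ is what a sensor spread evenly over $\Omega$ achieves, and the content of a) is the second term. Like the second term of the heat trace \cite{kac}, it measures the area of the boundary. The constant $\kappa^{\fix}$ is the minimum of the variational problem \eqref{kappa} on the half line. By the isoperimetric inequality, if $\Omega$ is not a ball, then for small $T$ its optimal constant exceeds that of the ball of the same volume.

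Parts b) and c) make the objection of \cite{gw} to randomization quantitative. The randomized criterion overstates the gain from optimization by a factor of order $T^{-1/6}$. It obtains this gain by withdrawing the sensor from a boundary layer much wider than the diffusion length $\sqrt T$. A single positive heat packet in this layer then goes almost unnoticed. By duality, the cost of null control from $\omega_T^{\rand}$ grows faster than any power of $1/T$, while the best cost is asymptotic to $(MT)^{-1/2}$. The loss goes in one direction only: a set with $C_T(\omega)\geq MT$ misses the randomized optimum by a relative error $O(T^{1/3})$. We do not know the sharp exponent in c) for $d\geq2$, nor a closed formula for $\kappa^{\fix}$.\\

The attraction of randomization is that it yields a unique, regular optimal set which can be computed from finitely many modes. Existence, uniqueness and regularity also hold without randomization, provided that the sensor may move. A \emph{moving sensor} is a measurable set $\omega\subset(0,T)\times\Omega$ whose slices $\omega(t)$ belong to $\mathcal{M}_M$ for a.e.\ $t$. No bound on its speed is imposed. We define $C_T(\omega)$ by \eqref{obs}, with the inner integral taken over $\omega(t)$.

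\begin{thm}\label{moving}
Let $\Omega$ and $M$ be as above.\\
a) For every $T>0$ there is a unique moving sensor $\omega_T^*$ which maximizes $C_T$. It is open, and its slices are semi-analytic and relatively compact in $\Omega$.\\
b) Let $X_1\subset X_2\subset\dots$ be nonzero finite-dimensional subspaces of $L^2(\Omega)$ with dense union, spanned for instance by Gaussian packets. If \eqref{obs} is required only for $u(0)\in X_N$, there is again a unique optimal moving sensor. It converges in measure to $\omega_T^*$ as $N\to\infty$.\\
c) There are a constant $\kappa^{\mov}>\kappa^{\fix}$ and a nonempty open semi-analytic subset $\Sigma$ of $(0,1)\times(0,\infty)$, both depending only on $M$, such that as $T\to0$
\[
C_T(\omega_T^*)=MT+\kappa^{\mov}\,\frac{|\partial\Omega|}{|\Omega|}\,T^{3/2}+o(T^{3/2})
\]
and, for every $R>0$,
\begin{equation}\label{shape}
\int_0^1\!\!\int_0^R\!\!\int_{\partial\Omega}\big|\one_{\omega_T^*}\big(Tt,\,y+\sqrt T s\,\nu(y)\big)-\one_\Sigma(t,s)\big|\,dy\,ds\,dt\to0.
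\end{equation}
\end{thm}

The combination of a minimax theorem with analyticity, which we use for a) and b), comes from \cite{ptz}. We apply it to sums of squares of arbitrary solutions, so that no cross term is lost. The main new step is to rewrite the resulting dual problem as the minimization of a nonnegative local energy. This energy concentrates at $\partial\Omega$, much as in the gradient theory of phase transitions \cite{modica}.

Section \ref{model} carries out this reduction and proves Theorem \ref{main} a). The remaining assertions are proved in Section \ref{proof}. The Appendix contains two estimates for eigenfunctions.\\

\noindent\emph{Notation:} $\nu$ is the inner unit normal, $\varrho(x)=\mathrm{dist}(x,\partial\Omega)$ and $\Omega_\delta=\{x\in\Omega:\varrho(x)<\delta\}$. For $d=1$ the boundary carries the counting measure. The Dirichlet heat kernel is $k_\Omega$, the spatial $L^2$ norm is $\|\cdot\|$, and $\iint$ denotes integration in time and space. Finally,
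\[
w(z)=z_+-Mz=(1-M)z_++Mz_-\ \geq\ \min\{M,1-M\}\,|z|.
\]

\section{Reduction to a model problem on the half line}\label{model}

A \emph{design} is a measurable function $a:(0,T)\times\Omega\to[0,1]$ with $\int_\Omega a(t,x)\,dx=M|\Omega|$ for a.e.\ $t$. Let $\A^{\mov}$ be the set of all designs and $\A^{\fix}$ the set of those independent of $t$. The symbol $\bullet$ stands for either case. We define $C_T(a)$ by \eqref{obs} with right-hand side $\iint au^2$. The sets $\A^\bullet$ are convex and weak-$*$ compact, and $C_T$ is upper semicontinuous. Hence
\[
S_T^\bullet=\max_{a\in\A^\bullet}C_T(a)
\]
is attained. The design $a\equiv M$ shows that $S_T^\bullet\geq MT$. We use observability from measurable sets in its uniform form \cite{ae,aewz}:
\begin{equation}\label{uniform}
\inf\{C_T(\omega):\omega\subset\Omega,\ |\omega|\geq m\}>0\qquad\text{for }T>0,\ 0<m\leq|\Omega|.
\end{equation}

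A \emph{mixed solution} is a sequence $U=(u_1,u_2,\dots)$ of solutions of the Dirichlet heat equation for $t>0$ such that $|U|^2=\sum_ku_k^2$ is integrable on $(0,T)\times\Omega$. No initial value is required. Linear parabolic estimates in terms of $L^2$ norms extend to $U$ by summing squares. In particular $U$ is a smooth $\ell^2$-valued function for $t>0$, and it is analytic in $x\in\Omega$. Since only $|U|^2$ and $|\nabla U|^2$ will matter, compactness up to isometries is enough.

\begin{lem}\label{compact}
Let $F_n$ be maps from a separable metric space into real Hilbert spaces, locally bounded and equicontinuous. After composing each $F_n$ with a linear isometry from the closed span of its range into $\ell^2$, a subsequence converges uniformly on compact sets.
\end{lem}
\begin{proof}
Let $(z_k)$ be a dense sequence. By Gram--Schmidt we may arrange that $F_n(z_k)\in\R^k\subset\ell^2$ for all $n,k$. A diagonal subsequence converges at every $z_k$, and equicontinuity does the rest.
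\end{proof}
In our applications all derivatives of $F_n$ are locally bounded, so they converge as well, by interpolation.

\begin{lem}\label{dual}
a) $C_T(a)\|U(T)\|^2\leq\iint a|U|^2$ for every design $a$ and every mixed solution $U$.\\
b) $S_T^\bullet=\inf_U\max_{a\in\A^\bullet}\iint a|U|^2$, where $U$ ranges over the mixed solutions with $\|U(T)\|=1$.\\
c) $S_T^{\fix}=\sup_{\omega\in\mathcal{M}_M}C_T(\omega)$.
\end{lem}
\begin{proof}
a) Apply the definition of $C_T(a)$ to $u_k(\cdot+\tau)$, let $\tau\to0$ and sum over $k$.

b) The functions $|U|^2$ with $\|U(T)\|=1$ form a convex subset of $L^1$, as one sees by merging two sequences into one. By a), $C_T(a)$ is the infimum of $\iint a|U|^2$ over this set. Now apply the minimax theorem \cite{sion}.

c) Let $a\in\A^{\fix}$, and choose $\omega_n\in\mathcal{M}_M$ with $\one_{\omega_n}\to a$ weak-$*$. Denote the supremum in c) by $S$. There are solutions with $\|u_n(T)\|=1$ and $\int_0^T\int_{\omega_n}u_n^2\leq S+1/n$. By \eqref{uniform}, $\|u_n(\tau)\|$ is bounded for each $\tau>0$. A subsequence therefore converges in $C([\tau,T];L^2)$, for all $\tau>0$, to a solution $u$ with $\|u(T)\|=1$ and $\int_\tau^T\int au^2\leq S$. Thus $C_T(a)\|u(T+\tau)\|^2\leq S+\tau$, and $\tau\to0$ gives $C_T(a)\leq S$. The reverse inequality is trivial.
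\end{proof}

The inner maximum in b) is given by the bathtub principle. If $f\in L^1(\Omega)$ and $|\{f>\mu\}|\leq M|\Omega|\leq|\{f\geq\mu\}|$, then
\begin{equation}\label{bath}
\max_{a\in\A^{\fix}}\int_\Omega af=M\mu|\Omega|+\int_\Omega(f-\mu)_+=M\int_\Omega f+\int_\Omega w(f-\mu).
\end{equation}
If $\{f=\mu\}$ is a null set, the only maximizer is $\one_{\{f>\mu\}}$.\\

We now define the model problem, in which $T=1$. For a function $h$ on $(0,1)$, integrable or nonnegative, put
\begin{align*}
W^{\fix}(h)&=w\Big(\int_0^1h\,dt-1\Big), & W^{\mov}(h)&=\int_0^1w(h-1)\,dt,\\
P^{\fix}(h)&=\Big(\int_0^1h\,dt-1\Big)_+, & P^{\mov}(h)&=\int_0^1(h-1)_+\,dt.
\end{align*}
We omit the superscript when an argument applies to both cases. These functionals are convex and $1$-Lipschitz on $L^1(0,1)$, and $P$ is nondecreasing. Moreover
\begin{equation}\label{WP}
W(h)=P(h)-M\Big(\int_0^1h-1\Big),\qquad P(h)+\Big|\int_0^1h-1\Big|\leq CW(h).
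\end{equation}
The energy density of $U$ is
\[
e[U](x)=W\big(|U(\cdot,x)|^2\big)+2M\int_0^1t\,|\nabla U(t,x)|^2\,dt\ \geq0.
\]
A \emph{profile} is a smooth map $V:(0,1]\times[0,\infty)\to\ell^2$ with $V_t=V_{ss}$ and $V(t,0)=0$. We set
\begin{equation}\label{kappa}
E^\bullet(V)=\int_0^\infty e^\bullet[V]\,ds,\qquad \kappa^\bullet=\inf\{E^\bullet(V):V\text{ is a profile}\}.
\end{equation}
These numbers depend only on $M$. They are finite, as the profile $\mathrm{erf}(s/2\sqrt t)$ shows.

The link with observability is the following identity. Let $U$ be a mixed solution or a profile. Let $\chi\geq0$ be smooth up to the boundary with bounded support, and suppose that $|U|^2$ is integrable on $(0,1)\times\mathrm{supp}\,\chi$. Then
\begin{equation}\label{identity}
\int\chi\,e[U]=\int\chi\,\Big[P(|U|^2)+M\big(1-|U(1)|^2\big)\Big]+M\iint t\,\Delta\chi\,|U|^2.
\end{equation}
To see this, integrate $\partial_t(t|U|^2)=|U|^2+t\Delta|U|^2-2t|\nabla U|^2$ against $\chi$ and use \eqref{WP}. There are no lateral boundary terms, because $|U|^2$ vanishes there to second order. There is no term at $t=0$, because $t\int\chi|U(t)|^2\to0$ along a sequence.\\

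For the rest of this section we put $\eps=\sqrt T$ and rescale to the time interval $(0,1)$ and the domain $D=\eps^{-1}\Omega$, with boundary $\Gamma$. This divides observability constants by $T$, and $|\Gamma|/|D|=\eps|\partial\Omega|/|\Omega|$. For a design $a$ on $(0,1)\times D$ let
\[
\ell(a)=\big(C_1(a)-M\big)\frac{|D|}{|\Gamma|},\qquad \ell_\eps^\bullet=\max_{a\in\A^\bullet}\ell(a)\geq0,
\]
so that
\begin{equation}\label{scaling}
S_T^\bullet=MT+\ell_\eps^\bullet\,\frac{|\partial\Omega|}{|\Omega|}\,T^{3/2}.
\end{equation}
For some $r_0>0$, the normal coordinates $x=y+s\nu(y)$, $y\in\Gamma$, are valid for $0\leq s\leq2r_0/\eps$. In this region $dx=(1+O(\eps s))\,dy\,ds$, $\Delta s=O(\eps)$ and $\nabla\Delta s=O(\eps^2)$. We fix smooth functions $\alpha,\beta$ on $[0,\infty)$ with $\alpha^2+\beta^2=1$, such that $(\alpha,\beta)=(1,0)$ on $[0,\frac12]$ and $(\alpha,\beta)=(0,1)$ on $[1,\infty)$. We write $\zeta=\alpha^2$.

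\begin{pro}\label{upper}
Let $V$ be a profile with $E^\bullet(V)<\infty$. As $\eps\to0$, uniformly over $a\in\A^\bullet$ with $\ell(a)\geq0$,
\[
\ell(a)+\mathcal{D}^\bullet(a)\leq E^\bullet(V)+o(1).
\]
Here $\mathcal{D}^{\fix}=0$ and
\[
\mathcal{D}^{\mov}(a)=\frac1{|\Gamma|}\iint\zeta(\eps s/r_0)\,\big|a-\one_{\{|V|>1\}}\big|\,\big||V(t,s)|^2-1\big|\,dx\,dt.
\]
In particular $\limsup_{\eps\to0}\ell_\eps^\bullet\leq\kappa^\bullet$.
\end{pro}
\begin{proof}
Let $R=r_0/\eps$. Away from $\Gamma$ we slowly rotate $V$ into a constant unit vector:
\[
\tilde U(t,x)=\big(\alpha(s/R)V(t,s),\ \beta(s/R)\big)\in\ell^2\oplus\R,\qquad s=\mathrm{dist}(x,\Gamma).
\]
Then $|\tilde U|^2-1=\zeta(s/R)(|V|^2-1)$. For $0\leq a\leq1$ we have $az=z_+-|a-\one_{\{z>0\}}||z|$. We use this pointwise in the moving case, and after integration in $t$ in the fixed case. As $\iint a=M|D|$, we obtain
\begin{equation}\label{up1}
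\iint a|\tilde U|^2-M\|\tilde U(1)\|^2+|\Gamma|\mathcal{D}(a)\leq|\Gamma|\int_0^\infty\chi\,\Big[P(|V|^2)+M\big(1-|V(1)|^2\big)\Big]ds.
\end{equation}
Here $\chi(s)=\zeta(s/R)J(\eps s)$, where $J(r)$ is the area of $\{\varrho=r\}$ divided by $|\partial\Omega|$. The function $\chi$ is bounded, tends to $1$ pointwise, and has $\chi''=O(\eps^2)$. By \eqref{WP}, $\int_0^1\int_0^R|V|^2\leq R+C$. Hence \eqref{identity} shows that the right-hand side of \eqref{up1} equals $|\Gamma|(E(V)+o(1))$. Together with \eqref{WP}, this also gives
\begin{equation}\label{up2}
\|\tilde U(1)\|^2=|D|+O(|\Gamma|),\qquad\iint|\tilde U|^2=|D|+O(|\Gamma|).
\end{equation}

It remains to correct $\tilde U$ to an exact solution. We compute
\[
f:=(\partial_t-\Delta)\tilde U=(bV_s,0)+g,\qquad b=-2R^{-1}\alpha'(s/R)-\alpha(s/R)\Delta s,
\]
where $g$ contains the terms in which $\Delta$ falls on the cutoffs. Thus $b=O(\eps)$, $\nabla b=O(\eps^2)$ and $\iint|g|^2\leq C\eps^4|D|$. Let $\|h\|_{-1}=\|(1-\Delta)^{-1/2}h\|$. Since $bV_s=\mathrm{div}(bV\nabla s)-V\,\mathrm{div}(b\nabla s)$, the Cauchy--Schwarz inequality in $t$ gives
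\[
\int_0^\eps\|bV_s\|_{-1}\,dt\leq C\eps^{3/2}|D|^{1/2}.
\]
For later times, the finiteness of $\iint t|V_s|^2\,ds\,dt$ gives
\[
\int_\eps^1\|bV_s\|\,dt\leq C\eps\,|\log\eps|^{1/2}|\Gamma|^{1/2}\leq C\eps^{3/2}|\log\eps|^{1/2}|D|^{1/2}.
\]
By the spectral theorem, $\int_0^1\|e^{t\Delta}h\|^2dt+\|e^{\Delta/2}h\|^2\leq C\|h\|_{-1}^2$ with an absolute constant. Therefore $Z(t)=\int_0^te^{(t-\tau)\Delta}f(\tau)\,d\tau$ satisfies
\[
\Big(\iint|Z|^2\Big)^{1/2}+\|Z(1)\|=o\big(\eps|D|^{1/2}\big).
\]
By Duhamel's formula, $U=\tilde U-Z$ is a mixed solution. Replacing $\tilde U$ by $U$ in \eqref{up1} and \eqref{up2} causes errors of size $o(\eps|D|)=o(|\Gamma|)$. Lemma \ref{dual} a) now yields
\[
\big(C_1(a)-M\big)\big(|D|+O(|\Gamma|)\big)+|\Gamma|\mathcal{D}(a)\leq|\Gamma|\big(E(V)+o(1)\big),
\]
which proves the assertion.
\end{proof}

\begin{pro}\label{lower}
There is a profile $V$ with $E^\bullet(V)\leq\liminf_{\eps\to0}\ell_\eps^\bullet$.
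\end{pro}
\begin{proof}
We work along a sequence $\eps\to0$ which realizes the lower limit. By Proposition \ref{upper}, $\ell_\eps$ is bounded.

\emph{Step 1: energy bound.} Lemma \ref{dual} b) provides a mixed solution $U$ on $D$ with
\[
\|U(1)\|^2=|D|,\qquad\max_{a\in\A}\iint a|U|^2\leq M|D|+(\ell_\eps+\eps)|\Gamma|.
\]
We apply \eqref{bath} to $\int_0^1|U|^2dt$ in the fixed case, and to each $|U(t)|^2$ in the moving case. The maximum then equals $M\iint|U|^2+\int_DW(|U|^2+1-\mu)\,dx$, where $\mu$ is a constant or a measurable function of $t$, respectively. Since
\begin{equation}\label{dissip}
\int_0^1\big(\|U(t)\|^2-|D|\big)\,dt=2\iint t|\nabla U|^2,
\end{equation}
we find
\begin{equation}\label{low1}
\int_DW(|U|^2+1-\mu)\,dx+2M\iint t|\nabla U|^2\leq(\ell_\eps+\eps)|\Gamma|\leq C\eps|D|.
\end{equation}
The integrand on the left of \eqref{dissip} is nonnegative. So $t\mapsto\|U(t)\|^2/|D|$ is within $C\eps$ of $1$ in $L^1(0,1)$. The first term in \eqref{low1} and $w(z)\geq c|z|$ then give $\|\mu-1\|_{L^1(0,1)}\leq C\eps$ in both cases. Using \eqref{WP} and the Lipschitz property of $W$, we conclude that for $1\leq R\leq r_0/\eps$
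\begin{equation}\label{low2}
\int_0^1\!\!\int_{\{s<R\}}|U|^2\leq CR|\Gamma|,\qquad\int_{\{s<R\}}e[U]\leq(\ell_\eps+C\eps R)|\Gamma|,
\end{equation}
with $C$ independent of $R$ and $\eps$.

\emph{Step 2: removal of the tangential variables.} Let $\Delta_\Gamma$ be the Laplace--Beltrami operator of $\Gamma$, with $\Delta_\Gamma=0$ if $d=1$. Define
\[
V_\eps(t,s)=e^{(1-t)\Delta_\Gamma}\big[y\mapsto U(t,y+s\nu(y))\big]\ \in\ L^2\big(\Gamma,dy/|\Gamma|;\ell^2\big).
\]
Since the semigroup is contractive,
\begin{equation}\label{contract}
|V_\eps(t,s)|^2\leq\frac1{|\Gamma|}\int_\Gamma|U(t,y+s\nu)|^2\,dy,\qquad\text{with equality at }t=1.
\end{equation}
For $\tau\leq t\leq1$ and $x\in\overline D$, local parabolic regularity bounds the square of any derivative of $U$ at $(t,x)$ by a constant times $\int_0^1\int_{D\cap B(x,1)}|U|^2$. The constant is independent of $\eps$, because $\Gamma$ only becomes flatter as $\eps\to0$. We average over $y$ and use \eqref{low2}. This bounds every derivative of $U(t,\cdot+s\nu)$ in $L^2(\Gamma,dy/|\Gamma|;\ell^2)$, uniformly for $(t,s)$ in compact subsets of $(0,1]\times[0,\infty)$. All derivatives of $V_\eps$ are therefore locally bounded. Moreover
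\[
(\partial_t-\partial_s^2)V_\eps=e^{(1-t)\Delta_\Gamma}\big(\Delta-\partial_s^2-\Delta_\Gamma\big)U\to0
\]
locally uniformly, since $\Delta-\partial_s^2-\Delta_\Gamma$ has order at most two and coefficients $O(\eps(1+s))$. By Lemma \ref{compact}, a subsequence of $V_\eps$ converges up to isometries to a profile $V$. By Fatou's lemma, $\int_0^1\int_0^R|V|^2\leq CR$ for $R\geq1$.

\emph{Step 3: passage to the limit.} Fix $R\geq1$ and apply \eqref{identity} to $U$ with $\chi=\zeta(s/R)$. As $\Delta\chi=O(R^{-2})$, the last term there is $O(|\Gamma|/R)$. In the other term, replacing $dx$ by $dy\,ds$ costs $O_R(\eps|\Gamma|)$. Jensen's inequality, the monotonicity of $P$, \eqref{contract} and \eqref{low2} give
\[
\int_0^\infty\zeta(s/R)\Big[P(|V_\eps|^2)+M\big(1-|V_\eps(1)|^2\big)\Big]ds\leq\ell_\eps+\frac CR+O_R(\eps).
\]
We let $\eps\to0$, using Fatou's lemma for the term with $P$ and uniform convergence at $t=1$. Then we apply \eqref{identity} to $V$. The result is
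\[
\int_0^\infty\zeta(s/R)\,e[V]\,ds\leq\liminf_{\eps\to0}\ell_\eps+\frac CR.
\]
Finally let $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} a)]
The two propositions show that, in both cases,
\begin{equation}\label{limit}
\lim_{\eps\to0}\ell_\eps^\bullet=\kappa^\bullet,\qquad\text{and the infimum in \eqref{kappa} is attained.}
\end{equation}
A profile of zero energy would have $V_s=0$, hence $V=0$. This is impossible because $e[0]\equiv M$. So $\kappa^\bullet>0$, and the assertion follows from \eqref{scaling} and Lemma \ref{dual} c).
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{moving}}\label{proof}

We return to the original variables. The first lemma tests a design against a single heat packet.

\begin{lem}\label{packet}
If $B(x_0,\sqrt T)\subset\Omega$, then every design satisfies
\[
C_T(a)\leq C_d\,T^{-d/2}\iint a(t,x)\,e^{-|x-x_0|^2/4T}\,dx\,dt,
\]
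where $C_d$ depends only on $d$.
\end{lem}
\begin{proof}
Take $u(t,x)=k_\Omega(t+T,x,x_0)$. Comparison with the heat kernel of $\R^d$ gives $u^2\leq(4\pi T)^{-d}e^{-|x-x_0|^2/4T}$ for $t\leq T$. Comparison with that of $B(x_0,\sqrt T)$ gives $\|u(T)\|^2=k_\Omega(4T,x_0,x_0)\geq c_dT^{-d/2}$.
\end{proof}

We extend $C_T^{\rand}$ to $\A^{\fix}$ by $C_T^{\rand}(a)=\inf_j\gamma_j\int a\Psi_j^2$, and call its maximum $S_T^{\rand}$. The following description of the maximizer is due to \cite{ptz}. We recall the argument.

\begin{lem}\label{saddle}
The only maximizer of $C_T^{\rand}$ in $\A^{\fix}$ is the indicator of $\omega=\omega_T^{\rand}$. There are finitely many weights $p_j\geq0$ with $\sum p_j=1$ and a level $\mu>0$ such that
\[
\omega=\{\varphi>\mu\}\ \text{ for }\ \varphi=\sum_jp_j\Psi_j^2,\qquad\gamma_j\int_\omega\Psi_j^2=S_T^{\rand}\ \text{ whenever }p_j>0.
\]
\end{lem}
\begin{proof}
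Every $a\in\A^{\fix}$ is at least $M/2$ on a set of measure at least $M|\Omega|/2$. So \eqref{uniform}, in time $T/2$, gives $\gamma_j\int a\Psi_j^2\geq c_Te^{\lambda_jT}$ uniformly in $a$. Hence only finitely many $j$ matter in the infimum. The minimax theorem provides a probability vector $(q_j)$ which forms a saddle point with every maximizer $a$. Take $p_j$ proportional to $q_j\gamma_j$. Then $a$ maximizes $\int a\varphi$, and $\gamma_j\int a\Psi_j^2=S_T^{\rand}$ if $p_j>0$. The function $\varphi$ is analytic and not constant, so its level sets are null, and \eqref{bath} determines $a$.
\end{proof}

Since $T/\gamma_j=xe^{-x}/\sinh x=x\coth x-x$ with $x=\lambda_jT$, we have
\begin{equation}\label{gamma}
1-\lambda_jT\leq T/\gamma_j\leq e^{-\lambda_jT}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main} b)]
Let $\omega=\omega_T^{\rand}$ and $0<\tau<1$. By \eqref{gamma},
\[
\frac{S_T^{\rand}}T\sum_je^{-\tau\lambda_j}(1-\lambda_jT)\leq\int_\omega k_\Omega(\tau,x,x)\,dx\leq M|\Omega|(4\pi\tau)^{-d/2}.
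\]
The classical heat trace estimate, a consequence of Kac's principle \cite{kac}, states that
\[
|\Omega|-C\sqrt\tau\leq(4\pi\tau)^{d/2}\sum_je^{-\tau\lambda_j}\leq|\Omega|.
\]
The upper bound at $\tau/2$ implies $\sum_j\lambda_je^{-\tau\lambda_j}\leq C\tau^{-1-d/2}$. Hence $S_T^{\rand}(1-C\sqrt\tau-CT/\tau)\leq MT$. The choice $\tau=T^{2/3}$ proves the upper bound.

For the lower bound consider
\begin{equation}\label{adelta}
a_\delta=M_\delta\big(1-\tfrac12\one_{\Omega_\delta}\big),\qquad M_\delta=\frac{M|\Omega|}{|\Omega|-\frac12|\Omega_\delta|}\geq M+c\delta.
\end{equation}
This is a design for small $\delta$. By Lemma \ref{eigen} a), $\int_{\Omega_\delta}\Psi_j^2\leq C_0\lambda_j\delta^3$. Choose $\delta$ with $C_0\delta^3=T$. Then for every $j$, with $x=\lambda_jT$,
\[
\gamma_j\int a_\delta\Psi_j^2\geq TM_\delta\,e^x\big(1-\tfrac12\min\{1,x\}\big)\geq TM_\delta\geq MT+cT^{4/3}.\qedhere
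\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} c)]
We use the notation of Lemma \ref{saddle}. By \eqref{bath}, \eqref{gamma} and part b),
\[
M+\int_\Omega w(\varphi-\mu)=\int_\omega\varphi=S_T^{\rand}\sum_j\frac{p_j}{\gamma_j}\leq(M+CT^{1/3})\sum_jp_je^{-\lambda_jT}.
\]
So both $\int w(\varphi-\mu)$ and $\sum p_j(1-e^{-\lambda_jT})$ are $O(T^{1/3})$. As $\int\varphi=1$, it follows that for small $T$
\begin{equation}\label{weights}
\mu\geq\frac1{2|\Omega|},\qquad\sum_jp_j\min\{1,\lambda_jT\}\leq CT^{1/3}.
\end{equation}

We now find a ball, much larger than $\sqrt T$, which $\omega$ almost misses. With a small constant $c_1$, put
\[
m=c_1T^{-\frac1{3(d+1)}},\qquad\delta=\sqrt{mT},\qquad\Lambda=m/T.
\]
We take $T$ so small that $m\geq1$. Split $\varphi=\varphi_{\rm lo}+\varphi_{\rm hi}$ according to whether $\lambda_j\leq\Lambda$ or $\lambda_j>\Lambda$. In the first range $\lambda_j\leq\Lambda\min\{1,\lambda_jT\}$. Thus Lemma \ref{eigen} a) and \eqref{weights} give
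\[
\int_{\Omega_{4\delta}}\varphi_{\rm lo}\leq C\Lambda\delta^3T^{1/3}=Cm^2\delta\,T^{1/3}.
\]
The layer $\Omega_{4\delta}$ contains at least $c\delta^{1-d}$ disjoint balls of radius $2\delta$. On one of them, $B(x_0,2\delta)$, the mean of $\varphi_{\rm lo}$ is at most $Cm^2T^{1/3}$. Since $\delta\sqrt\Lambda=m$, Lemma \ref{eigen} b) shows that on $B=B(x_0,\delta)$
\[
\varphi_{\rm lo}\leq Cm^{d+1}T^{1/3}=Cc_1^{d+1}\leq\mu/2,
\]
if $c_1$ is small enough. Therefore $\varphi_{\rm hi}\geq\mu/2$ on $\omega\cap B$. On the other hand, the high modes which occur in $\varphi$ have very little mass in $\omega$:
\[
\int_\omega\varphi_{\rm hi}=S_T^{\rand}\sum_{\lambda_j>\Lambda}\frac{p_j}{\gamma_j}\leq Ce^{-m}.
\]
Hence $|\omega\cap B|\leq Ce^{-m}$. Lemma \ref{packet} gives $C_T(\omega)\leq CT(T^{-d/2}e^{-m}+e^{-m/8})$, which proves the general bound.

Now let $d=1$. After scaling, $\Omega=(0,\pi)$, $\lambda_j=j^2$ and $\Psi_j^2=(1-\cos2jx)/\pi$. If $\delta\geq\sqrt T$, then on $\Omega_\delta$
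\[
\Psi_j^2\leq\min\{1,j^2\delta^2\}\leq\delta^2T^{-1}\min\{1,\lambda_jT\}.
\]
By \eqref{weights}, $\varphi\leq C\delta^2T^{-2/3}$ there. So $\omega$ misses $\Omega_\delta$ for $\delta=cT^{1/3}$, and Lemma \ref{packet} with $x_0=\delta/2$ gives the upper bound.

For the lower bound we show that $\omega$ is thick at the scale $T^{1/3}$. Regard $a=\one_{\{\varphi>\mu\}}$ as an even $\pi$-periodic function on $\R$, with Fourier series $M-2\sum_{j\geq1}b_j\cos2jx$. By part b) and \eqref{gamma}, for $j^2T\leq1$,
\[
M+b_j=\int_\omega\Psi_j^2\geq(M+cT^{1/3})(1-j^2T).
\]
Thus $b_j\geq c'T^{1/3}$ for $j\leq2n$, where $n=\lfloor c''T^{-1/3}\rfloor$ and $c''$ is small. The Fej\'er means $\sigma_n(x)=M-2\sum_{j<n}(1-j/n)b_j\cos2jx$ of $a$ are nonnegative. Hence, for all $x$,
\[
\sigma_n(x)\geq\sigma_n(0)\geq\sigma_n(0)-\sigma_{2n}(0)\geq n\,c'T^{1/3}\geq c_2>0.
\]
The Fej\'er kernel is at most $Cn$, and its mass at distance more than $K/n$ from its center is at most $C/K$. Fixing a large $K$, we see that $\{a=1\}$ fills a fraction $\eta>0$ of every interval of length $r=2K/n$, with $\eta$ independent of $T$.

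We now use the following result of \cite{ev}. If a subset of $\R$ has measure at least $\eta$ in every unit interval, then its observability constant for the Dirichlet heat equation on $(0,L)$, $L\geq1$, in time $\tau$ is at least $C^{-1}e^{-C/\tau}$, where $C$ depends only on $\eta$. Rescaling by $r$, which is of order $T^{1/3}$, gives
\[
C_T(\omega)\geq C^{-1}r^2e^{-Cr^2/T}\geq\exp(-C'T^{-1/3}).\qedhere
\]
\end{proof}

\begin{rem}
If the randomized problem truncated to $j\leq N$ already has the optimal value $S_T^{\rand}$, then $N\geq cT^{-d/3}$ for small $T$. Indeed, take $\delta=c\lambda_N^{-1/2}$ in \eqref{adelta}, with $c$ small. By Lemma \ref{eigen} a), the truncated value is at least $T(M+c'\delta)$. Part b) forces $\lambda_N\geq cT^{-2/3}$, and Weyl's law for the eigenvalues gives the claim.
\end{rem}

\begin{proof}[Proof of Theorem \ref{moving}]
a) Let $U_n$ be a minimizing sequence in Lemma \ref{dual} b) for the moving case. The design $a\equiv M$ shows that $\iint|U_n|^2$ is bounded. By parabolic regularity and Lemma \ref{compact}, we may assume that $U_n$ converges locally uniformly on $(0,\infty)\times\overline\Omega$ to a mixed solution $U$ with $\|U(T)\|=1$. By Fatou's lemma, $\iint a|U|^2\leq S_T^{\mov}$ for every design $a$. If $a^*$ maximizes $C_T$ in $\A^{\mov}$, then Lemma \ref{dual} a) gives $\iint a^*|U|^2\geq S_T^{\mov}$. So every such $a^*$ maximizes the same linear functional $a\mapsto\iint a|U|^2$.

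For each $t\in(0,T]$, the function $|U(t)|^2$ is analytic in $\Omega$, vanishes on $\partial\Omega$ and is not identically zero. As $\Omega$ is connected, its level sets are null. The measure of $\{|U(t)|^2>\mu\}$ is therefore continuous in $(t,\mu)$. It decreases strictly from $|\Omega|$ to $0$ as $\mu$ runs from $0$ to $\max|U(t)|^2$. So it equals $M|\Omega|$ at exactly one level $\mu(t)>0$, which depends continuously on $t$. By \eqref{bath}, $a^*$ is the indicator of
\[
\omega_T^*=\{(t,x)\in(0,T)\times\Omega:\ |U(t,x)|^2>\mu(t)\}.
\]
This set has the stated properties, and it is the only maximizer even among all designs.

b) Let $C_{T,N}$ be the constant for data in $X_N$, and let $v_1,\dots,v_k$ be the solutions whose initial data form a basis of $X_N$. The relevant densities are $|U|^2=\sum q_{ij}v_iv_j$, with $(q_{ij})$ positive semidefinite. The $v_i(T)$ are linearly independent, so the condition $\|U(T)\|=1$ defines a compact set of matrices. Hence the dual infimum is attained, and the argument of a) gives a unique maximizer $\omega_N$.

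Let $a$ be a weak-$*$ limit point of $\one_{\omega_N}$. For $N\geq K$ we have $C_{T,K}(\omega_N)\geq C_{T,N}(\omega_N)\geq S_T^{\mov}$. Upper semicontinuity gives $C_{T,K}(a)\geq S_T^{\mov}$ for all $K$, and density gives $C_T(a)\geq S_T^{\mov}$. By a), $a=\one_{\omega_T^*}$. Indicators which converge weak-$*$ to an indicator converge in $L^1$.

c) The expansion follows from \eqref{scaling} and \eqref{limit}. Fix a minimizer $V$ of $E^{\mov}$, which can be done independently of $\Omega$, and extend it to an odd function of $s\in\R$. Then $V_s$ solves the heat equation and is square integrable on $(\tau,1)\times\R$ for each $\tau>0$. It is therefore propagated by the heat semigroup of $L^2(\R;\ell^2)$. It follows that $V$ extends to a real-analytic function on $(0,\infty)\times\R$, and that for $s\geq0$
\begin{equation}\label{decay}
|V(t,s)|\leq\sqrt s\,\|V_s(t)\|\to0\qquad\text{as }t\to\infty.
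\end{equation}
In particular $\{|V|=1\}$ is a null set. Define
\[
\Sigma=\{(t,s)\in(0,1)\times(0,\infty):|V(t,s)|^2>1\}.
\]
Let $a_\eps$ be the indicator of $\omega_T^*$, rescaled as in Section \ref{model}. Since $\ell(a_\eps)\to\kappa^{\mov}=E^{\mov}(V)$, Proposition \ref{upper} gives $\mathcal{D}^{\mov}(a_\eps)\to0$. The weight $\big||V|^2-1\big|$ is positive a.e.\ and independent of $y$ and $\eps$, so \eqref{shape} follows.

Suppose that $\Sigma$ is empty, and fix $R$. Averaging over $\Gamma$ and using \eqref{shape}, we find $y_\eps\in\Gamma$ such that the integral of $a_\eps$ over $(0,1)\times B(y_\eps+\nu,R)$ tends to $0$. Lemma \ref{packet}, applied in $D$, then gives $\limsup C_1(a_\eps)\leq Ce^{-R^2/8}$. For large $R$ this contradicts $C_1(a_\eps)\geq M$.

It remains to compare the constants. By Jensen's inequality,
\[
\kappa^{\fix}\leq E^{\fix}(V)\leq E^{\mov}(V)=\kappa^{\mov}.
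\]
Assume that equality holds. Then $t\mapsto|V(t,s)|^2-1$ does not change sign on $(0,1)$ for a.e.\ $s$, and by continuity for every $s$. The closed sets
\[
I_\pm=\{s\geq0:\ \pm(|V(t,s)|^2-1)\geq0\text{ for all }t\in(0,1)\}
\]
thus cover $[0,\infty)$. We have $0\in I_-$, and $I_+\neq\emptyset$ because $\Sigma\neq\emptyset$. By connectedness they have a common point $s_1$. Then $|V(t,s_1)|=1$ for $t\in(0,1)$, and by analyticity for all $t>0$. This contradicts \eqref{decay}.
\end{proof}

\section{Appendix: Two Estimates for Eigenfunctions}

Part a) of the next lemma is an integrated form of an estimate of Hassell and Tao \cite{ht}, and part b) is classical. We include short proofs.

\begin{lem}\label{eigen}
Let $\Psi$ be a Dirichlet eigenfunction of $\Omega$ with eigenvalue $\lambda$ and $\|\Psi\|=1$.\\
a) $\int_{\Omega_\delta}\Psi^2\leq C_0\lambda\delta^3$ for all $\delta>0$, where $C_0$ depends only on $\Omega$.\\
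b) If $B(x,\delta)\subset\Omega$, then $\Psi(x)^2\leq C_d(1+\delta\sqrt\lambda)^{d-1}\delta^{-d}\int_{B(x,\delta)}\Psi^2$.
\end{lem}
\begin{proof}
a) Fix a small $r_1>0$. As $\lambda\geq\lambda_1$, we may assume $\delta\leq r_1$. Define $G$ by $G(0)=G'(0)=0$ and $G''(r)=\delta(r+\delta)^{-2}$, so that $0\leq G'\leq1$. Let $\psi$ be the product of $G(\varrho)$ with a fixed smooth cutoff, equal to $1$ on $\Omega_{r_1}$ and to $0$ outside $\Omega_{2r_1}$. Multiply $\Delta\Psi+\lambda\Psi=0$ by $2\nabla\psi\cdot\nabla\Psi+\Psi\Delta\psi$ and integrate. Since $\nabla\psi=0$ on $\partial\Omega$, this gives the Rellich identity
\[
4\int_\Omega\nabla^2\psi(\nabla\Psi,\nabla\Psi)=\int_\Omega\Psi^2\,\Delta^2\psi.
\]
Outside $\Omega_{r_1}$ the derivatives of $\psi$ are bounded uniformly in $\delta$. In $\Omega_{r_1}$,
\[
\nabla^2\psi=G''(\varrho)\,\nabla\varrho\otimes\nabla\varrho+O(1),\qquad\Delta^2\psi=(6+O(r_1))\,\delta(\varrho+\delta)^{-4}+O(1).
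\]
With $I=\int_{\Omega_{r_1}}\delta(\varrho+\delta)^{-4}\Psi^2$ and $\|\nabla\Psi\|^2=\lambda$, we obtain
\[
4\int_{\Omega_{r_1}}\delta(\varrho+\delta)^{-2}(\partial_\varrho\Psi)^2\leq(6+Cr_1)I+C(r_1)\lambda.
\]
If $f(0)=0$, integration by parts and the Cauchy--Schwarz inequality give
\[
9\int_0^{r_1}(r+\delta)^{-4}f^2\,dr\leq4\int_0^{r_1}(r+\delta)^{-2}(f')^2\,dr.
\]
We apply this along each normal, where the Jacobian is $1+O(r_1)$, and find $(9-Cr_1)I\leq(6+Cr_1)I+C(r_1)\lambda$. For small $r_1$ this yields $I\leq C\lambda$. Finally, $I\geq\frac1{16}\delta^{-3}\int_{\Omega_\delta}\Psi^2$.

b) The mean of $\Psi$ over the sphere $\partial B(x,r)$ is $\Psi(x)\mathcal{J}(\sqrt\lambda\,r)$, where $\mathcal{J}$ is the radial solution of $\Delta\mathcal{J}+\mathcal{J}=0$ with $\mathcal{J}(0)=1$. The Cauchy--Schwarz inequality on each sphere gives
\[
\int_{B(x,\delta)}\Psi^2\geq c_d\,\Psi(x)^2\,\lambda^{-d/2}\int_0^{K}\mathcal{J}(r)^2r^{d-1}\,dr,\qquad K=\delta\sqrt\lambda.
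\]
By the asymptotics of Bessel functions, the last integral is comparable to $K^d$ for $K\leq1$ and to $K$ for $K\geq1$.
\end{proof}

\end{document}
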